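# Distance from Smooth Convex-Concave Functions to the Bilinear-Coupled Class and Application to Strongly Coupled Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

In this paper we determine how far a smooth convex-concave function can be from the bilinear-coupled functions with the same constants $(\mu_x,\mu_y,L_x,L_y,L_{xy})$. Let $\gamma=\sqrt{(L_x-\mu_x)(L_y-\mu_y)}$ and let $d\geqslant2$ be the smaller of the two dimensions. On a product of Euclidean balls with radii $R_x$, $R_y$, the worst-case uniform distance is $R_xR_y\min\{L_{xy},\gamma\ln d\}$ up to absolute constant factors. If the functions are defined only on the balls and the rescaled radii have a bounded ratio, the distance is asymptotic to $R_xR_y\min\{L_{xy},\frac14\gamma\ln d\}$ as $d\to\infty$. We then give a randomized method for unconstrained strongly-convex-strongly-concave problems with a known bound on the norm of the solution. Up to logarithms it makes $d+\max\{L_x/\mu_x,L_y/\mu_y\}$ gradient calls, and the number of calls depends neither on $L_{xy}$ nor on the larger dimension.

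Keywords: saddle point, convex-concave functions, bilinear coupling, interpolation conditions, oracle complexity

## 1. Introduction

The subject of this paper is the coupling between the two variables in the problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y),\tag{1.1}$$

where $f$ is smooth, convex in $x$ and concave in $y$. The standard class $S$ of such functions is described by curvature bounds $[\mu_x,L_x]$ and $[\mu_y,L_y]$ for the two variables and by a coupling constant $L_{xy}$. Much of the theory has been developed for its subclass $K$ of functions

$$p(x)+y^{\mathrm T}Ax-q(y).\tag{1.2}$$

Krivchenko, Gasnikov and Kovalev [1] found interpolation conditions for $K$ and built a performance estimation problem (PEP) on them. For $S$ they later obtained necessary conditions [2]. Podlipnova et al. [3] have shown that, in a certain range of the constants, $S$ is strictly harder than $K$ for first-order methods.

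One of the special cases solved in [1] is $L_x=L_y=0$. In that case the coupling is bilinear, however large $L_{xy}$ may be. So curvature bounds for the separate variables can force the form (1.2). We ask how much of this rigidity remains for positive $L_x$ and $L_y$: *how far from $K$ can a function of $S$ be?* On balls with radii $R_x$, $R_y$, discarding the coupling gives the error $L_{xy}R_xR_y$. The true answer also involves

$$\gamma=\sqrt{(L_x-\mu_x)(L_y-\mu_y)},\qquad d=\min\{d_x,d_y\}.$$

We know of no earlier estimate of this distance, but there are close relatives in analysis. The classical example $st\ln(s^2+t^2)$ shows that pure second derivatives do not bound the mixed one, see [4]. Comparison of a map with its linear approximations across scales goes back to John [5]. Almost linear maps of Hilbert spaces that are far from all linear maps were constructed by Enflo, Lindenstrauss and Pisier [6] and by Kalton and Peck [7].

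The nearest result is due to Kalton [8]: an $\varepsilon$-quasi-isometry of the $n$-dimensional Euclidean unit ball is within $O(\varepsilon\ln n)$ of an isometry. An example of Matoušková [9] shows that this order is sharp. These works lead one to expect a logarithm, and our first lower bound adapts the coordinatewise constructions of [7, 9]. The new features here are the dependence on $\gamma$ and on the smaller dimension alone, the preservation of all five constants, the exact leading coefficient on balls, and the computation of the bilinear term from few oracle calls.

The contribution has two parts. In both we assume $d\geqslant2$.

- We find the distance from $S$ to $K$ up to absolute factors, for all constants and radii (Theorem 2). For functions defined only on the balls, with comparable rescaled radii, we find its exact asymptotics (Theorem 3). For $N\geqslant16$ oracle answers in unrestricted dimension, the order of the distance in function values is obtained by replacing $\ln d$ with $\ln N$ (Theorem 4).
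- We compute, with high probability, a bilinear term with error $O(\gamma R_xR_y\ln d)$ from $O(d\ln d)$ gradient calls (Theorem 6). If $\mu_x,\mu_y>0$ and a bound on the solution is known, this solves (1.1) with $d+\kappa$ calls up to logarithms, where $\kappa=\max\{L_x/\mu_x,L_y/\mu_y\}$ (Theorem 7). We count oracle calls only. For comparison, the optimal dimension-free bound grows linearly with $L_{xy}$ [3], and nesting an accelerated method in a cutting-plane method, as in [10], costs the product $d\sqrt\kappa$ up to logarithms.

## 2. Distance to the bilinear-coupled class

### 2.1. Basic definitions

Vector norms are Euclidean and matrix norms are spectral. We fix constants $0\leqslant\mu_x\leqslant L_x$, $0\leqslant\mu_y\leqslant L_y$, $L_{xy}\geqslant0$, and closed balls $B_x$, $B_y$ centered at the origin with radii $R_x,R_y>0$.

**Definition 1.** *The class $S$ consists of continuously differentiable functions $f$ on $\mathbb R^{d_x}\times\mathbb R^{d_y}$ such that*

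- *$f(\cdot,y)$ is $\mu_x$-strongly convex with $L_x$-Lipschitz gradient for every $y$;*
- *$-f(x,\cdot)$ is $\mu_y$-strongly convex with $L_y$-Lipschitz gradient for every $x$;*
- *$\nabla_xf$ is $L_{xy}$-Lipschitz in $y$, and $\nabla_yf$ is $L_{xy}$-Lipschitz in $x$.*

*The class $K$ consists of the members of $S$ of the form* (1.2). *The classes $S^{\rm loc}$ and $K^{\rm loc}$ are defined in the same way for functions on $B_x\times B_y$.*

**Definition 2.** *The distance from $S$ to $K$ is*

$$D=\frac1{R_xR_y}\,\sup_{f\in S}\ \inf_{\tilde f\in K}\ \max_{B_x\times B_y}|f-\tilde f|.$$

*The same expression with $S^{\rm loc}$ and $K^{\rm loc}$ is denoted by $D^{\rm loc}$.*

We will work in a normalization that treats the two variables symmetrically.

**Definition 3.** *A continuously differentiable function $h$ is $\Lambda$-normalized if $\nabla_xh$ is $1$-Lipschitz in $x$ and $\Lambda$-Lipschitz in $y$, while $\nabla_yh$ is $1$-Lipschitz in $y$ and $\Lambda$-Lipschitz in $x$.*

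In this section we assume $\gamma>0$; the case $\gamma=0$ is treated after Theorem 2. Put

$$\alpha=\sqrt{\tfrac{L_x-\mu_x}2},\quad\beta=\sqrt{\tfrac{L_y-\mu_y}2},\quad\Lambda=\frac{2L_{xy}}\gamma,\quad r_x=\alpha R_x,\quad r_y=\beta R_y,\quad\chi=\max\left\{\frac{r_x}{r_y},\frac{r_y}{r_x}\right\},$$

and relate $f$ to $h$ by

$$f(x,y)=\frac{L_x+\mu_x}4\|x\|^2-\frac{L_y+\mu_y}4\|y\|^2+h(\alpha x,\beta y).\tag{2.1}$$

For a function with Lipschitz gradient, the conditions of Definitions 1 and 3 are equivalent, by mollification, to the corresponding almost everywhere bounds on the Hessian blocks. Hence $f\in S$ if and only if $h$ is $\Lambda$-normalized on the whole space. Likewise, $f\in S^{\rm loc}$ if and only if $h$ is $\Lambda$-normalized on the product of the balls with radii $r_x$, $r_y$.

For a matrix $A$ we define

$$\begin{aligned}\Delta_A(x,y)&=h(x,y)-h(x,0)-h(0,y)+h(0,0)-y^{\mathrm T}Ax,\\ f_A(x,y)&=f(x,0)+f(0,y)-f(0,0)+\tfrac\gamma2\,y^{\mathrm T}Ax.\end{aligned}\tag{2.2}$$

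Then $(f-f_A)(x,y)=\Delta_A(\alpha x,\beta y)$. If $\|A\|\leqslant\Lambda$, then $f_A$ belongs to $K$, or to $K^{\rm loc}$ in the local case. Since $r_xr_y=\frac\gamma2R_xR_y$, an error $c\,r_xr_y$ for $h$ corresponds to the distance $\gamma c/2$. The choice $A=0$ gives $|\Delta_0(x,y)|\leqslant\Lambda\|x\|\|y\|$, so

$$D\leqslant L_{xy},\qquad D^{\rm loc}\leqslant L_{xy}.\tag{2.3}$$

### 2.2. Extraction of a bilinear term

We first study how the mixed derivative, averaged over a rectangle, depends on the rectangle.

**Definition 4.** *Fix unit vectors $u\in\mathbb R^{d_x}$ and $v\in\mathbb R^{d_y}$. For $s\geqslant0$ and $t>0$, the mixed difference of $h$ is*

$$m(x,y;s,t)=\frac1{4t}\int_{-1}^1u^{\mathrm T}\big[\nabla_xh(x+\tau su,y+tv)-\nabla_xh(x+\tau su,y-tv)\big]\,d\tau.$$

*For $s>0$ and $t\geqslant0$ it is given by the same formula with the roles of the variables exchanged.*

The two formulas agree for $s,t>0$, since both equal $\frac1{4st}\sum_{a,b=\pm1}ab\,h(x+asu,y+btv)$. We write $m_r=m(0,0;r,r)$.

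**Lemma 1.** *Let $h$ be $\Lambda$-normalized. Whenever the rectangles lie in its domain and the denominators are positive,*

$$\begin{aligned}|m(x,y;s,t)-m(x',y;s',t)|&\leqslant\frac{\|x-x'\|+\frac12|s-s'|}t,\\ |m(x,y;s,t)-m(x,y';s,t')|&\leqslant\frac{\|y-y'\|+\frac12|t-t'|}s.\end{aligned}\tag{2.4}$$

*If the domain contains the product of the balls of radius $2r$, then for $\|x\|,\|y\|\leqslant r$ and $0<\max\{s,t\}\leqslant r$,*

$$|m(x,y;s,t)-m_r|\leqslant\ln\frac r{\max\{s,t\}}+\frac12+\frac{\|x\|+\|y\|}r.\tag{2.5}$$

*Proof.* Replacing $(x,s)$ with $(x',s')$ changes the integrand in Definition 4 by at most $2(\|x-x'\|+|\tau||s-s'|)$. Integration gives the first inequality in (2.4), and the second one is symmetric.

Let $\sigma=\max\{s,t\}$. By (2.4), extending the shorter side gives $|m(x,y;s,t)-m(x,y;\sigma,\sigma)|\leqslant\frac12$. For $\sigma\leqslant\sigma_1<\sigma_2\leqslant r$, extending the two sides in turn gives

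$$|m(x,y;\sigma_1,\sigma_1)-m(x,y;\sigma_2,\sigma_2)|\leqslant\frac{\sigma_2-\sigma_1}{\sigma_1}.$$

We sum over a partition of $[\sigma,r]$ and refine it to get $|m(x,y;\sigma,\sigma)-m(x,y;r,r)|\leqslant\ln(r/\sigma)$. Finally, moving the center to the origin costs at most $(\|x\|+\|y\|)/r$. □

The number $m_r$ need not depend bilinearly on $(u,v)$. The next lemma approximates it by a bilinear form. It uses the fact that a typical chord of a $d$-dimensional ball is only about $\sqrt d$ times shorter than the diameter.

**Lemma 2.** *Let $h$ be $\Lambda$-normalized on the product of the balls of radius $2r$. There exists a matrix $A$ with $\|A\|\leqslant\Lambda$ such that, for all unit vectors $u$ and $v$,*

$$|v^{\mathrm T}Au-m_r|\leqslant\tfrac12\ln d+\tfrac32.\tag{2.6}$$

*Proof.* By symmetry we may assume $d=d_x$. The map $G(x)=\nabla_yh(x,0)$ is $\Lambda$-Lipschitz, so its Jacobian $G'$ exists almost everywhere. Put $A=\mathbb E\,G'(\xi)$, where $\xi$ is uniform in the ball of radius $r$. Then $\|A\|\leqslant\Lambda$.

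Let $\xi'$ be the projection of $\xi$ onto $u^\perp$, and let $\rho=\sqrt{r^2-\|\xi'\|^2}$. Given $\xi'$, the number $u^{\mathrm T}\xi$ is uniform on $[-\rho,\rho]$. Integrating along this chord, we obtain

$$v^{\mathrm T}Au=\mathbb E\,\frac{v^{\mathrm T}[G(\xi'+\rho u)-G(\xi'-\rho u)]}{2\rho}=\mathbb E\,m(\xi',0;\rho,0).$$

By (2.5), the left-hand side of (2.6) is at most $\mathbb E\ln(r/\rho)+\frac32$. The variable $b=\rho^2/r^2$ has density proportional to $b^{1/2}(1-b)^{(d-3)/2}$ on $[0,1]$, whence $\mathbb E\,b^{-1}=d$. Jensen's inequality gives $\mathbb E\ln(r/\rho)\leqslant\frac12\ln d$. □

We can now show that, after one bilinear term is subtracted, the coupling obeys a bound in which $\Lambda$ does not appear.

**Theorem 1.** *Let $h$ be $\Lambda$-normalized on the whole space, let $r>0$, and put*

$$\omega(t)=t\left(\ln\frac{r\sqrt d}t+5\right),\qquad\omega(0)=0.$$

*There exists a matrix $A$ with $\|A\|\leqslant\Lambda$ such that, for all $x,x',y,y'$ of norm at most $r$,*

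$$\begin{aligned}\|\nabla_xh(x,y)-\nabla_xh(x,y')-A^{\mathrm T}(y-y')\|&\leqslant\omega(\|y-y'\|),\\ \|\nabla_yh(x,y)-\nabla_yh(x',y)-A(x-x')\|&\leqslant\omega(\|x-x'\|),\end{aligned}\tag{2.7}$$

$$|\Delta_A(x,y)|\leqslant\min\big\{\|x\|\,\omega(\|y\|),\ \|y\|\,\omega(\|x\|)\big\}.\tag{2.8}$$

*Proof.* Take $A$ from Lemma 2. Let $t=\|y-y'\|>0$ and $v=(y-y')/t$. For every unit vector $u$,

$$u^{\mathrm T}\big[\nabla_xh(x,y)-\nabla_xh(x,y')-A^{\mathrm T}(y-y')\big]=t\left[m\Big(x,\frac{y+y'}2;0,\frac t2\Big)-v^{\mathrm T}Au\right].$$

By (2.5) and (2.6), the absolute value of the last bracket is at most $\ln(2r/t)+\frac52+\frac12\ln d+\frac32$, which is less than $\omega(t)/t$. This proves the first inequality in (2.7), and the second one is symmetric.

With $y'=0$ we get $\|\nabla_x\Delta_A(x,y)\|\leqslant\omega(\|y\|)$. Since $\Delta_A(0,y)=0$, integration gives the first bound in (2.8). The other bound is again symmetric. □

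Note that $\omega$ increases on $[0,2r]$. Lemma 2 and Theorem 1 also hold for $d=1$, where $\rho=r$.

### 2.3. Functions defined on the whole space

For the lower bounds we need a test that every function (1.2) passes and a family of functions that fail it. We identify $\mathbb R^d$ with the first $d$ coordinates of each space, write $x^i$ for coordinates, and denote the standard basis by $e_1,\dots,e_d$. In this subsection $r=\max\{r_x,r_y\}$.

**Definition 5.** *For a unit vector $u\in\mathbb R^d$ we put*

$$Q_u(h)=\frac1{4r_xr_y}\sum_{a,b=\pm1}ab\,h(ar_xu,br_yu).$$

**Lemma 3.** *Let $u$ and $u'$ be random unit vectors with finitely many values and $\mathbb E\,uu^{\mathrm T}=\mathbb E\,u'u'^{\mathrm T}$. Let $g$ have the form* (1.2) *with arbitrary $p$, $q$ and $A$. Then at one of the points used in $Q_u$ and $Q_{u'}$ we have*

$$|h-g|\geqslant\tfrac12r_xr_y\big(\mathbb E\,Q_u(h)-\mathbb E\,Q_{u'}(h)\big).$$

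*Proof.* The terms $p$ and $q$ cancel, so $Q_u(g)=u^{\mathrm T}Au$ and $\mathbb E\,Q_u(g)=\mathbb E\,Q_{u'}(g)$. We may therefore replace $h$ with $h-g$ on the right-hand side. Each of the two expectations is then at most $\max|h-g|/(r_xr_y)$ in absolute value, with the maximum taken over the points used. □

**Lemma 4.** *Let $w\colon[0,\infty)\to[-\Lambda,\Lambda]$ be nondecreasing and Lipschitz, with $sw'(s)\leqslant1$ almost everywhere. Put*

$$\phi(s,t)=\int_0^s\!\!\int_0^tw\big(\max\{|s'|,|t'|\}\big)\,dt'\,ds',\qquad\Phi(x,y)=\sum_{i=1}^d\phi(x^i,y^i).$$

*Then $\Phi$ is $\Lambda$-normalized on the whole space, and*

$$\int_0^1w(\tau r)\,d\tau\leqslant Q_{e_i}(\Phi)\leqslant w(r).\tag{2.9}$$

*If $w$ is constant on $[0,r\max_i|u^i|]$, then $Q_u(\Phi)=w(0)$.*

*Proof.* The function $\phi$ is symmetric, and it is odd in each variable. Its derivative $\phi_s=\int_0^tw(\max\{|s|,|t'|\})\,dt'$ is locally Lipschitz, and almost everywhere

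$$|\phi_{ss}|=\min\{|s|,|t|\}\,w'(|s|)\leqslant1,\qquad\phi_{st}=w(\max\{|s|,|t|\}).\tag{2.10}$$

The Hessian blocks of $\Phi$ are diagonal, so the first claim follows. Next, $Q_{e_i}(\Phi)$ is the mean of $w(\max\{\tau_1r_x,\tau_2r_y\})$ over $(\tau_1,\tau_2)\in[0,1]^2$. Monotonicity of $w$ gives (2.9). The last claim holds because $\phi(s,t)=w(0)st$ when $w$ is constant on $[0,\max\{|s|,|t|\}]$. □

We put

$$\vartheta_d=1-\frac{2(1-d^{-1/2})}{\ln d}.$$

This sequence increases from $\vartheta_2>0.15$ to the limit $1$.

**Theorem 2.** *For all $d\geqslant2$,*

$$\vartheta_d\min\left\{L_{xy},\ \frac\gamma8\ln d\right\}\leqslant D\leqslant\min\left\{L_{xy},\ \frac\gamma4(\ln d+10)\right\}.$$

*Proof. Upper bound.* Apply Theorem 1 with $r=\max\{r_x,r_y\}$. For $\|x\|\leqslant r_x$ and $\|y\|\leqslant r_y$, inequality (2.8) gives

$$|\Delta_A(x,y)|\leqslant\min\{r_x,r_y\}\,\omega(r)=r_xr_y\left(\tfrac12\ln d+5\right).$$

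Together with (2.3), this is the claimed bound.

*Lower bound.* Let $c=\min\{\Lambda,\frac14\ln d\}$. Let $w$ equal $-c$ on $[0,r/\sqrt d]$, equal $c$ on $[r,\infty)$, and be affine in $\ln s$ in between. Then $sw'(s)\leqslant4c/\ln d\leqslant1$, and Lemma 4 gives

$$Q_{e_i}(\Phi)\geqslant c-\frac{4c}{\ln d}\int_0^1\min\left\{\ln\frac1\tau,\frac{\ln d}2\right\}d\tau=(2\vartheta_d-1)c.$$

If all coordinates of $u'$ are $\pm d^{-1/2}$, then $Q_{u'}(\Phi)=-c$. Choose $u$ uniformly among the $e_i$, and choose the signs of $u'$ independently and uniformly. Both second moment matrices equal $I/d$. By Lemma 3, every function (1.2) differs from $\Phi$ by at least $\vartheta_dc\,r_xr_y$ somewhere on the two balls. It remains to define $f$ by (2.1) with $h=\Phi$. □

If $\gamma=0$, we can apply the upper bound with slightly enlarged $L_x$ and $L_y$. The functions $f_A$ keep the original constants, so $D=0$. On the other hand, for any fixed $\gamma>0$ we have $D\to L_{xy}$ as $d\to\infty$. Thus the rigidity of the case $L_x=L_y=0$ is stable in each dimension and is lost completely in the limit. When $L_{xy}/\gamma$ is large, the loss requires a dimension exponential in $L_{xy}/\gamma$.

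### 2.4. Functions defined on a product of balls

The leading coefficients in Theorem 2 differ by a factor of two. For $S^{\rm loc}$ we can close this gap by subtracting a rotated copy of $\Phi$. Inside the balls, the two copies have their curvature in almost orthogonal subspaces. The use of two bases in random position goes back to Kashin [11], and the following lemma is a standard net argument.

**Lemma 5.** *Let $k=\lfloor d/\ln^3d\rfloor$ and $\eta=6/\ln d$. For all sufficiently large $d$ there exists an orthogonal $d\times d$ matrix $U$ whose entries are at most $k^{-1/2}$ in absolute value and whose $k\times k$ submatrices all have norm at most $\eta$.*

*Proof.* Draw $U$ from the Haar measure. For fixed unit vectors $u$, $v$ we have $\mathbb P(|v^{\mathrm T}Uu|>t)\leqslant2e^{-dt^2/2}$ [12, Lemma 2.2]. So the first property fails with probability at most $2d^2\exp(-\frac12\ln^3d)$.

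The unit sphere of each $k$-dimensional coordinate subspace has a $\frac14$-net with at most $9^k$ points. The norm of a submatrix is at most twice the maximum of $|v^{\mathrm T}Uu|$ over the two corresponding nets [13, Sections 4.2 and 4.4]. For $d\geqslant9$ there are at most $(9d)^{2k}\leqslant\exp(4d/\ln^2d)$ pairs of net points in total. Taking $t=3/\ln d$, we see that the second property fails with probability at most $2\exp(-d/(2\ln^2d))$. Both probabilities tend to zero. □

**Theorem 3.** *Let $D_*=\min\{L_{xy},\frac\gamma4\ln d\}$. There exists an absolute constant $d_0$ such that, for all $d\geqslant d_0$,*

$$\left(1-\frac{8(\ln\ln d+3)}{\ln d}\right)D_*\leqslant D^{\rm loc}\leqslant\left(1+\frac{8\chi}{\ln d}\right)D_*.$$

*In particular, if $\chi$ stays bounded, then $D^{\rm loc}=(1+o(1))D_*$ as $d\to\infty$, uniformly in the other parameters.*

*Proof. Upper bound.* By symmetry we may assume $r_x\leqslant r_y$. Take $A$ from Lemma 2 with $r=r_x/2$. The function $\Delta_A$ vanishes if $x=0$ or $y=0$. Otherwise write $x=2su$ and $y=2tv$ with unit vectors $u$, $v$, where $0<s\leqslant r$ and $0<t\leqslant\chi r$. Then

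$$\Delta_A(x,y)=4st\,\big[m(su,tv;s,t)-v^{\mathrm T}Au\big].$$

Using (2.4) first in $x$ and then in $y$, we get

$$|m(su,tv;s,t)-m_r|\leqslant\frac{s+\frac12(r-s)}t+\frac{t+\frac12|t-r|}r\leqslant\frac rt+\frac32\chi.$$

Both $4st$ and $4sr$ are at most $r_xr_y$. Hence (2.6) gives

$$|\Delta_A(x,y)|\leqslant r_xr_y\left(\tfrac12\ln d+\tfrac52+\tfrac32\chi\right)\leqslant r_xr_y\left(\tfrac12\ln d+4\chi\right).$$

Thus $D^{\rm loc}\leqslant\frac\gamma4(\ln d+8\chi)$, and we combine this with (2.3).

*Lower bound.* Suppose first that $L_{xy}\leqslant\frac\gamma8\ln d$. The example from Theorem 2, restricted to the balls, gives $D^{\rm loc}\geqslant\vartheta_dD_*$, which is enough. In the remaining case $D_*\geqslant\frac\gamma8\ln d$, so it suffices to prove

$$D^{\rm loc}\geqslant D_*-\gamma(\ln\ln d+3).\tag{2.11}$$

Let $r=\max\{r_x,r_y\}$ and take $k$, $\eta$, $U$ from Lemma 5. Define $\Phi$ as in Lemma 4 with

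$$w(s)=\min\big\{\Lambda,\ \ln\max\{1,s\sqrt k/r\}\big\},$$

and put

$$h(x,y)=\frac{\Phi(x,y)-\Phi(Ux,Uy)}{1+\eta}.$$

First, we check that $h$ is $\Lambda$-normalized on the two balls. If $\|x\|\leqslant r$, then at most $k$ coordinates of $x$ have absolute value at least $r/\sqrt k$. Let $I$ be a set of $k$ indices containing them, and let $J$ be such a set for $Ux$. Write $P_I$, $P_J$ for the coordinate projections. By (2.10), almost everywhere and for every vector $\zeta$,

$$(1+\eta)\,|\zeta^{\mathrm T}\nabla^2_{xx}h\,\zeta|\leqslant\|P_I\zeta\|^2+\|P_JU\zeta\|^2\leqslant(1+\eta)\|\zeta\|^2.$$

The last step holds because the Gram matrix of the vectors $e_i$, $i\in I$, and $U^{\mathrm T}e_j$, $j\in J$, has identity diagonal blocks and an off-diagonal block of norm at most $\eta$. The block $\nabla^2_{yy}h$ is treated in the same way. The mixed block is a difference of two symmetric matrices with spectra in $[0,\Lambda]$, so its norm is at most $\Lambda$.

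Next, we apply the test. Let $c=Q_{e_1}(\Phi)$. Since $w(\tau r)\geqslant\min\{\Lambda,\frac12\ln k\}+\ln\tau$ for $0<\tau\leqslant1$, inequality (2.9) gives

$$c\geqslant\min\{\Lambda,\tfrac12\ln k\}-1,\qquad0\leqslant c\leqslant\tfrac12\ln d.$$

The coordinates of $Ue_i$ and $U^{\mathrm T}e_i$ are at most $k^{-1/2}$ in absolute value, so $Q_u(\Phi)=0$ for these vectors. Therefore

$$Q_{e_i}(h)=\frac c{1+\eta},\qquad Q_{U^{\mathrm T}e_i}(h)=-\frac c{1+\eta}.$$

Apply Lemma 3 to the uniform distributions on these two orthonormal bases. Every function (1.2) has an error of at least $r_xr_y$ times

$$\frac c{1+\eta}\geqslant c-3\geqslant\min\{\Lambda,\tfrac12\ln d\}-\tfrac32\ln\ln d-5,$$

where we have used $k\geqslant d/(2\ln^3d)$. Multiplication by $\gamma/2$ gives (2.11). □

### 2.5. Finite sequences of oracle answers

In a PEP the dimension is unrestricted, but only finitely many oracle answers occur. In this setting the number of answers takes the place of the dimension.

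**Theorem 4.** *Let $f\in S$ and $z_1,\dots,z_N\in B_x\times B_y$. There exists $\tilde f\in K$ such that, at every $z_i$,*

$$\frac{|f-\tilde f|}{R_xR_y}\leqslant\frac\gamma4\big(\ln(2N)+10\big),$$

$$\max\left\{\frac{\|\nabla_x(f-\tilde f)\|}{R_y},\ \frac{\|\nabla_y(f-\tilde f)\|}{R_x}\right\}\leqslant\frac\gamma4\big(\ln(2N\chi^2)+10\big).$$

*Conversely, let $N\geqslant16$, let $n$ be the largest power of two not exceeding $N/8$, and let $d\geqslant n$. There exist $f\in S$ and $N$ points of $B_x\times B_y$ with the following property. For every $\tilde f\in K$, the maxima of $|f-\tilde f|/(R_xR_y)$ and of $\|\nabla_x(f-\tilde f)\|/R_y$ over these points are both at least $\vartheta_n\min\{L_{xy},\frac\gamma8\ln n\}$.*

*Proof. Upper bound.* Pass to $h$, and let $(x_i,y_i)$ be the rescaled points. Let $V$ be a nonzero subspace of dimension at most $2N$ that contains all the vectors $x_i$ and $\nabla_xh(x_i,y_i)-\nabla_xh(x_i,0)$. Apply Theorem 1 with $r=\max\{r_x,r_y\}$ to the restriction of $h$ to $V\times\mathbb R^{d_y}$. Extend $A$ by zero on $V^\perp$ and put $\tilde f=f_A$.

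The vector $\nabla_x\Delta_A(x_i,y_i)$ lies in $V$, so it coincides with the gradient of the restriction. Thus at each point

$$|\Delta_A|\leqslant\min\{r_x,r_y\}\,\omega(r),\qquad\|\nabla_x\Delta_A\|\leqslant\omega(r_y),\qquad\|\nabla_y\Delta_A\|\leqslant\omega(r_x),$$

with $2N$ in place of $d$ in $\omega$. Returning to the original variables gives the stated bounds.

*Lower bound.* Use the example from Theorem 2 in dimension $n$, but choose $u'$ uniformly among the normalized columns of an $n\times n$ Hadamard matrix. Its second moment matrix is still $I/n$, and the test now involves $8n\leqslant N$ points. This proves the claim for function values.

For gradients, replace $Q_u$ with

$$Q'_u(h)=\frac1{2r_y}\,u^{\mathrm T}\big[\nabla_xh(r_xu,r_yu)-\nabla_xh(r_xu,-r_yu)\big].$$

On differentiable functions (1.2) this again equals $u^{\mathrm T}Au$. With $c=\min\{\Lambda,\frac14\ln n\}$ we have

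$$Q'_{u'}(\Phi)=-c,\qquad Q'_{e_i}(\Phi)=\int_0^1w(\max\{r_x,\tau r_y\})\,d\tau\geqslant(2\vartheta_n-1)c.$$

The argument of Lemma 3 gives a gradient error of at least $\vartheta_nc\,r_y$, which is the claim in the original variables. □

So a run of a first-order method on $f\in S$ that stays in the balls is also a run on a function of $K$ with an inexact oracle. The interpolation conditions of [1, Theorem 7], relaxed by the errors above, are therefore necessary for $S$. These errors do not grow with $L_{xy}$.

## 3. Application to min-max problems

### 3.1. Construction of the coupling matrix

The matrix in Theorem 1 is an integral over a ball. We now estimate it from a number of gradient calls that does not depend on $\Lambda$. Let $h$ be $\Lambda$-normalized on the whole space and let $d=d_x$. If $d=d_y$, we exchange the variables and estimate the transpose.

Put $G(x)=\nabla_yh(x,0)$ and $\sigma=r/\sqrt d$. For $i\leqslant d$ and $j\leqslant n$, draw independent points $\xi_{ij}$ uniformly from the cube $[-\sigma,\sigma]^d$, which lies in the ball of radius $r$. Let $\xi_{ij}^\pm$ be $\xi_{ij}$ with its $i$th coordinate replaced by $\pm\sigma$. The estimate is

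$$\widehat A=\frac1n\sum_{i=1}^d\sum_{j=1}^n\frac{G(\xi_{ij}^+)-G(\xi_{ij}^-)}{2\sigma}\,e_i^{\mathrm T}.\tag{3.1}$$

It uses $2dn$ gradient calls. Bounding its error column by column would lose a factor $\sqrt d$, so we use a concentration inequality.

**Theorem 5 (intrinsic matrix Bernstein inequality [14, Theorem 7.3.1]).** *Let $Z$ be a finite sum of independent centered random matrices, each of norm at most $b$. Suppose that $\mathbb E\,ZZ^{\mathrm T}\preccurlyeq V_1$ and $\mathbb E\,Z^{\mathrm T}Z\preccurlyeq V_2$, and put $a=\max\{\|V_1\|,\|V_2\|\}$. Then for $t\geqslant\sqrt a+b/3$,*

$$\mathbb P(\|Z\|\geqslant t)\leqslant\frac{4(\operatorname{Tr}V_1+\operatorname{Tr}V_2)}a\exp\left(-\frac{t^2/2}{a+bt/3}\right).$$

**Theorem 6.** *Let $A$ be the matrix from Theorem* 1, *let $0<\nu<1$, and let $n=\lceil2\ln(8d/\nu)\rceil$. With probability at least $1-\nu$,*

$$\|\widehat A-A\|\leqslant6\ln d+20.\tag{3.2}$$

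*Proof.* Put $\widetilde G(x)=G(x)-Ax$ and $\ell=\frac32\ln d+5$. By (2.7) and the monotonicity of $\omega$, on the cube we have

$$\|\widetilde G(x)-\widetilde G(x')\|\leqslant\ell\max\{\|x-x'\|,\ r/d\}.\tag{3.3}$$

The vectors $c_{ij}=(\widetilde G(\xi^+_{ij})-\widetilde G(\xi^-_{ij}))/(2\sigma)$ are independent and have norm at most $\ell$. Also, $\widehat A-A=\frac1n\sum_{i,j}c_{ij}e_i^{\mathrm T}$.

First, we bound their second moments. Fix a unit vector $v$ and define on the cube

$$g=v^{\mathrm T}\widetilde G,\qquad\bar g(x)=\min_{x'}\big[g(x')+\ell\|x-x'\|\big].$$

The function $\bar g$ is $\ell$-Lipschitz, and (3.3) gives $0\leqslant g-\bar g\leqslant\ell r/d$. Hence $v^{\mathrm T}c_{i1}$ differs by at most $\ell/(2\sqrt d)$ from

$$\bar c_i=\frac{\bar g(\xi_{i1}^+)-\bar g(\xi_{i1}^-)}{2\sigma}.$$

This quotient is the conditional expectation of $\partial_i\bar g(\xi_{i1})$ given the other coordinates. By Jensen's inequality, $\sum_i\mathbb E\,\bar c_i^2\leqslant\mathbb E\|\nabla\bar g(\xi_{11})\|^2\leqslant\ell^2$. Minkowski's inequality now yields

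$$\sum_{i=1}^d\mathbb E\,(v^{\mathrm T}c_{i1})^2\leqslant\tfrac94\ell^2.\tag{3.4}$$

In particular, $\|\mathbb E\widehat A-A\|\leqslant\frac32\ell$.

Next, we apply Theorem 5 to $Z=\widehat A-\mathbb E\widehat A$ with

$$b=\frac{2\ell}n,\qquad a=\frac{9\ell^2}{4n},\qquad V_1=\frac1n\sum_i\mathbb E\,c_{i1}c_{i1}^{\mathrm T},\qquad V_2=aI_d.$$

Here $\|V_1\|\leqslant a$ by (3.4), and $\operatorname{Tr}V_1\leqslant d\ell^2/n\leqslant da$. The value $t=\frac52\ell$ is admissible and gives

$$\mathbb P\left(\|Z\|\geqslant\tfrac52\ell\right)\leqslant8d\,e^{-3n/4}\leqslant\nu.$$

Outside this event, $\|\widehat A-A\|\leqslant4\ell=6\ln d+20$. □

With $r=\max\{r_x,r_y\}$, it follows that $|f-f_{\widehat A}|=O(\gamma R_xR_y\ln d)$ on $B_x\times B_y$.

### 3.2. A method whose oracle complexity does not depend on the coupling constant

Once $\widehat A$ is known, the bilinear term can be handled implicitly without further oracle calls. We do this with the forward-backward-forward splitting of Tseng [15]. Let $\mu_x,\mu_y>0$, let $z_*$ be the saddle point of (1.1), and put

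$$\kappa=\max\{L_x/\mu_x,\ L_y/\mu_y\},\qquad\|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2.$$

**Theorem 7.** *Let $f\in S$ with $\mu_x,\mu_y>0$ and $d\geqslant2$, and let $\varepsilon,\nu\in(0,\frac12]$. There is a randomized method that, given $\mu_x,\mu_y,L_x,L_y$ and a positive number $R\geqslant\|z_*\|_\mu$, makes*

$$O\left(d\ln\frac d\nu+\kappa\ln\frac{\kappa d}\varepsilon\,\ln\frac1\varepsilon\right)$$

*calls to $\nabla f$ and returns a point $z$ such that $\|z-z_*\|_\mu\leqslant\varepsilon R$ with probability at least $1-\nu$. The implied constant is absolute.*

*Proof.* After rescaling the variables we may assume $\mu_x=\mu_y=1$ and $L_x,L_y\leqslant\kappa$. Then $h=f/\kappa$ is $\Lambda$-normalized for some $\Lambda$. The operator $F=(\nabla_xf,-\nabla_yf)$ is $1$-strongly monotone and vanishes at $z_*$.

Compute $\widehat A$ by (3.1) with $r=R$ and with $n$ as in Theorem 6, and suppose that (3.2) holds. Put

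$$W(x,y)=\kappa\,(\widehat A^{\mathrm T}y,\,-\widehat Ax),\qquad H=F-W,\qquad\mathcal Z=\{z\colon\|z\|\leqslant R\},$$

$$\theta=\frac{\varepsilon^2}{100\kappa d},\qquad M=2\kappa\left(7\ln d+\ln\frac1\theta+26\right),\qquad\lambda=\frac1{2M}.$$

Let $z,z'\in\mathcal Z$ and $t=\|z-z'\|$. By (2.7) and (3.2), each of the two blocks of $H(z)-H(z')$ has norm at most $\kappa\,(t+\omega(t)+(6\ln d+20)t)$. Moreover, $\omega(t)\leqslant(\frac12\ln d+\ln\frac1\theta+5)\max\{t,\theta R\}$. Therefore

$$\|H(z)-H(z')\|\leqslant M\max\{\|z-z'\|,\ \theta R\}.\tag{3.5}$$

Start from $z_0=0$. Given $z_k\in\mathcal Z$, let $\bar z_k\in\mathcal Z$ solve

$$\big\langle\lambda\big(H(z_k)+W\bar z_k\big)+\bar z_k-z_k,\ z-\bar z_k\big\rangle\geqslant0\quad\text{for all }z\in\mathcal Z.\tag{3.6}$$

Since $W$ is skew-symmetric, this affine variational inequality is strongly monotone and has a unique solution. Let $z_{k+1}$ be the projection of $\bar z_k-\lambda(H(\bar z_k)-H(z_k))$ onto $\mathcal Z$. An iteration uses two gradient calls.

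The projection does not increase the distance to $z_*$. Expanding the square and using (3.6) with $z=z_*$, we get

$$\begin{aligned}\|z_{k+1}-z_*\|^2&\leqslant\|z_k-z_*\|^2-\|\bar z_k-z_k\|^2-2\lambda\langle F(\bar z_k),\bar z_k-z_*\rangle+\lambda^2\|H(\bar z_k)-H(z_k)\|^2\\&\leqslant\|z_k-z_*\|^2-\tfrac34\|\bar z_k-z_k\|^2-2\lambda\|\bar z_k-z_*\|^2+\tfrac14\theta^2R^2\\&\leqslant(1-\lambda)\|z_k-z_*\|^2+\tfrac14\theta^2R^2.\end{aligned}$$

The second line uses (3.5) and strong monotonicity. The third uses $2\lambda\leqslant\frac34$ and $\|z_k-z_*\|^2\leqslant2\|\bar z_k-z_k\|^2+2\|\bar z_k-z_*\|^2$. Consequently,

$$\|z_k-z_*\|^2\leqslant e^{-\lambda k}R^2+\tfrac12M\theta^2R^2.$$

We have $2\kappa\theta\leqslant\varepsilon^2$ and $\theta(7\ln d+\ln\frac1\theta+26)\leqslant1$, so $M\theta^2\leqslant\varepsilon^2$. Thus $\lceil2M\ln(2/\varepsilon^2)\rceil$ iterations suffice. Adding the $2dn$ calls used for $\widehat A$ gives the stated total. □

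Theorem 7 assumes exact gradients and does not count the arithmetic needed to solve (3.6). Up to logarithms, it improves on the bounds quoted in the introduction when $1\ll\kappa\ll d^2$ and $L_{xy}/\sqrt{\mu_x\mu_y}\gg d+\kappa$. We do not claim that it is optimal. We also leave open the leading coefficient of $\gamma\ln d$ for functions on the whole space, which lies between $\frac18$ and $\frac14$ by Theorem 2.

## References

[1] Krivchenko, V. O., Gasnikov, A. V., and Kovalev, D. A., Convex-Concave Interpolation and Application of PEP to the Bilinear-Coupled Saddle Point Problem, *Russian J. Nonlinear Dyn.,* 2024, vol. 20, no. 5, pp. 875–893.

[2] Krivchenko, V., Gasnikov, A., and Kovalev, D., Stronger Constraints for Smooth Min-Max Games, arXiv:2603.17053.

[3] Podlipnova, I., Dorofeev, I., Dorn, Y., Nguyen, N. T., Fomin, I., and Gasnikov, A., Optimal Oracle Complexity of Saddle-Point Problems with Nonlinear Coupling, arXiv:2612.50851.

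[4] de Leeuw, K. and Mirkil, H., A Priori Estimates for Differential Operators in $L_\infty$ Norm, *Illinois J. Math.,* 1964, vol. 8, pp. 112–124.

[5] John, F., Rotation and Strain, *Comm. Pure Appl. Math.,* 1961, vol. 14, pp. 391–413.

[6] Enflo, P., Lindenstrauss, J., and Pisier, G., On the "Three Space Problem", *Math. Scand.,* 1975, vol. 36, pp. 199–210.

[7] Kalton, N. J. and Peck, N. T., Twisted Sums of Sequence Spaces and the Three Space Problem, *Trans. Amer. Math. Soc.,* 1979, vol. 255, pp. 1–30.

[8] Kalton, N. J., A Remark on Quasi-Isometries, *Proc. Amer. Math. Soc.,* 2003, vol. 131, no. 4, pp. 1225–1231.

[9] Matoušková, E., Almost Isometries of Balls, *J. Funct. Anal.,* 2002, vol. 190, no. 2, pp. 507–525.

[10] Alkousa, M. S., Gasnikov, A. V., Gladin, E. L., Kuruzov, I. A., Pasechnyuk, D. A., and Stonyakin, F. S., Solving Strongly Convex-Concave Composite Saddle Point Problems with a Small Dimension of One of the Variables, arXiv:2010.02280.

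[11] Kashin, B. S., Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions, *Math. USSR-Izv.,* 1977, vol. 11, no. 2, pp. 317–333.

[12] Ball, K., An Elementary Introduction to Modern Convex Geometry, in *Flavors of Geometry,* Cambridge: Cambridge Univ. Press, 1997, pp. 1–58.

[13] Vershynin, R., *High-Dimensional Probability,* Cambridge: Cambridge Univ. Press, 2018.

[14] Tropp, J. A., An Introduction to Matrix Concentration Inequalities, *Found. Trends Mach. Learn.,* 2015, vol. 8, nos. 1–2, pp. 1–230.

[15] Tseng, P., A Modified Forward-Backward Splitting Method for Maximal Monotone Mappings, *SIAM J. Control Optim.,* 2000, vol. 38, no. 2, pp. 431–446.
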